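# Monitoring AI-Modified Content Without the Text: What Word-Frequency Tables Can and Cannot Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when the fraction of AI-generated text in a corpus is estimated from a table of word frequencies, with no access to the sentences. We work in the token occurrence model of Liang et al. (2024), whose maximum likelihood estimator (MLE) scores every sentence separately. With one human source and one AI source, discarding all $n$ sentences raises the variance by at most $1/(2n)$, whatever the vocabulary and the word probabilities. The constant is sharp. The bound is met by an explicit estimator that, unlike the MLE, remains consistent under arbitrary dependence between words. With $K$ sources, such as several language models or levels of editing, the table must also record co-occurrences. Sets of $K-1$ words identify the proportions. We prove that a variance guarantee depending only on $K$ and on the accuracy of sentence-level estimation holds if and only if the table records sets of up to $3^{K-2}$ words. Below this order, the table can be arbitrarily uninformative even when individual sentences can be attributed almost perfectly.

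## 1 Introduction

Estimates of how much writing comes from large language models (LLMs) now inform debates about peer review and scientific publishing. Many of them use the framework of Liang et al. (2024; 2025), which treats a corpus as a mixture of human and AI text and fits the mixture weight by maximum likelihood. One attraction of this framework is that it reports on a population and accuses no individual.

Its input, however, is still individual text. The MLE computes a likelihood ratio for each sentence, so the analyst must be able to process every review. This is an obstacle for venues whose reviews are confidential. The likelihood ratio also treats words as independent, and the estimate can be inconsistent when they are not. Yet the evidence with which Liang et al. open their study is an aggregate: the frequency of words such as "commendable". This suggests a question. *If a venue releases only its word frequencies, how much worse is the best estimate of its AI fraction?*

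We answer this question exactly (Section § 4.1). We then ask what must be released to separate several sources, for example unassisted, proofread and generated text, and find a sharp threshold that is exponential in their number (Section § 4.3).

**Our contributions** are the following:

1. We find the best possible bound on the variance of table-based estimation in terms of the variance of the MLE. It follows from a sharp product inequality for the Fisher information of a mixture weight (Lemma B.1).
2. For every $K$, we determine the smallest order of co-occurrence that preserves accuracy uniformly over all vocabularies and word probabilities.

> **Box 1: Summary of Main Findings**
>
> 1. **Two sources:** Reading the sentences saves at most $\max(\alpha,1-\alpha)/(2n)$ in variance, where $\alpha$ is the AI fraction (Theorem 1).
> 2. **Dependence:** The table estimator is consistent whenever the single-word probabilities are correct (Theorem 2).
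> 3. **Several sources:** Order $3^{K-2}$ is necessary and sufficient for a uniform guarantee. Three sources need triples, and four need sets of nine (Theorem 3).
> 4. **Short texts:** Order $K-1$ suffices if the guarantee may depend polynomially on the expected sentence length (Theorem 4).

## 2 Related Work

**Measuring LLM use.** One family of methods uses the sentence-level MLE (Liang et al., 2024; 2025), whose sensitivity to the reference corpus is documented by Wu & Yao (2026). Another uses the excess frequency of marker words or word sets (Kobak et al., 2025; Holzwarth et al., 2026). Geng & Trotta (2024) fit word frequencies linearly, and Geng et al. (2026) extend this to many models and prompts at once. Estimation from frequencies is therefore established practice. We bound how much information it gives up.

**Quantification.** Estimating class proportions from average scores or word-profile frequencies is standard (Forman, 2008; Hopkins & King, 2010; Vaz et al., 2019). The Fisher information of a mixture weight and the optimal unbiased score are classical (Hill, 1963; Boes, 1966). Garg et al. (2020) compare moment matching with maximum likelihood. Closest to our first result, Tasche (2021) expresses the MLE's variance through a Brier score and compares it numerically with mean matching for two Gaussians. Related extremal results for $\chi^2$-information concern symmetric channels (Roozbehani & Polyanskiy, 2019; Hirche & Shaya, 2025). Theorem 1 gives the sharp comparison for every pair of occurrence distributions and every prevalence.

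**Moments of mixtures.** Counting the moments needed to identify a binomial mixture goes back at least to Blischke (1964). Chen & Moitra (2019) prove robust identifiability for mixtures of product distributions from $O(K)$-order moments, with bounds that deteriorate with the dimension. Gordon et al. (2024) bound the conditioning of the moment matrix when $K-1$ coordinates each separate all components. Doss et al. (2023) give dimension-free bounds for Gaussian mixtures with bounded means. Theorem 3 assumes nothing about dimension, separation in individual coordinates, or maximum separation. Its proof borrows moment recursion and Newton interpolation from this literature (Wu & Yang, 2020), and grouping by scale from Moitra & Valiant (2010). To our knowledge, the threshold $3^{K-2}$ is new.

## 3 Method

### 3.1 Notation & Problem Statement

A sentence is a vector $x\in\{0,1\}^V$ recording which tokens of a finite vocabulary $V$ occur in it. A *model* consists of $K\ge2$ known product distributions
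$$P_j(x)=\prod_{t\in V}p_{jt}^{x_t}(1-p_{jt})^{1-x_t},\qquad 0<p_{jt}<1.$$
We write $E_j$ for expectation under $P_j$. The corpus consists of $n$ independent sentences from $\sum_j\alpha_jP_j$, with unknown positive weights. For two sources we write the mixture as $(1-\alpha)P+\alpha Q$, with $P\ne Q$ and token probabilities $p_t,q_t$.

The **table of order $r$** lists, for each set of at most $r$ tokens, the fraction of sentences containing all of them. Order 1 is the list of word frequencies $\bar x_t$. Order $|V|$ determines the whole corpus up to reordering, and we denote it by $*$.

### 3.2 Measuring the Accuracy of a Table

Call a function $f(x)$ an *unbiased score for source $i$* if $E_jf=\mathbf 1\{i=j\}$ for all $j$. Its corpus average estimates $\alpha_i$ without bias and has variance exactly $\operatorname{Var}_\alpha(f)/n$. If $f$ is a polynomial of degree at most $r$, this average can be read from the table of order $r$. Define
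$$\sigma^2_{r,i}(\alpha)=\min_f\operatorname{Var}_\alpha(f),\qquad W_r=\max_i\min_f\max_jE_jf^2 .$$
Both minima run over unbiased scores for source $i$ of degree at most $r$, and are infinite if there are none. We have $W_r\ge W_*\ge1$. Since $\operatorname{Var}_\alpha(f)=\sum_j\alpha_jE_jf^2-\alpha_i^2$,
$$(\min_j\alpha_j)\,W_r-1\;\le\;\max_i\sigma_{r,i}^2(\alpha)\;\le\;W_r. \tag{1}$$

Nonlinear processing of the table does not help asymptotically. This follows from standard theory (Appendix A).

**Proposition 1.** *If $W_r<\infty$, then $\sigma^2_{r,i}(\alpha)$ is the smallest asymptotic variance of a regular estimator of $\alpha_i$ based on the table of order $r$.*

In particular, $\sigma^2_{*,i}$ is the Cramér–Rao bound for the full corpus, which the MLE attains asymptotically.

### 3.3 Estimating $\alpha$ from Word Frequencies

For two sources, put $\delta_t=q_t-p_t$ and $v_t(a)=(1-a)p_t(1-p_t)+aq_t(1-q_t)$. We use an estimating function of quasi-likelihood type (Wedderburn, 1974):
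$$U(a)=\sum_{t\in V}\frac{\delta_t\,(\bar x_t-p_t-a\delta_t)}{v_t(a)}. \tag{2}$$
It is strictly decreasing on $[0,1]$ (Appendix B.3). The **table estimator** $\tilde\alpha$ is its zero. We set $\tilde\alpha=0$ if $U$ is negative throughout, and $\tilde\alpha=1$ if it is positive throughout.

## 4 Results

### 4.1 The Cost of Discarding the Sentences

For two sources we drop the index $i$.

**Theorem 1.** *Let $0<\alpha<1$ and $b=\max(\alpha,1-\alpha)$. In every two-source model,*
$$\sigma_*^2\;\le\;\sigma_1^2\;\le\;\alpha(1-\alpha)+\frac{b}{\log\!\Big(1+\dfrac{b}{\sigma_*^2-\alpha(1-\alpha)}\Big)}\;\le\;\sigma_*^2+\frac b2. \tag{3}$$
*For every $\alpha$ and every $s>\alpha(1-\alpha)$, there is a sequence of models with $\sigma_*^2\to s$ along which the middle inequality tends to equality. The supremum of $\sigma_1^2-\sigma_*^2$ over models is exactly $b/2$.*

For scale, Liang et al. (2024) analyze 27,992 *ICLR* 2024 reviews and report about 26 sentences per conference review. Within their model, replacing this corpus by its word frequencies adds less than 0.09 percentage points, in quadrature, to the standard error. Their estimate on the pre-ChatGPT *ICLR* 2023 reviews is off by 1.6 points.

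Inequality (3) also gives the worst ratio $\sigma_1^2/\sigma_*^2$. It is
$$\sup_{\lambda>0}\frac{1-b+1/\lambda}{1-b+1/(e^\lambda-1)},$$
which is numerically about 2.96 at $\alpha=0.1$ and 1.53 at $\alpha=0.5$.

### 4.2 Robustness to Dependence Between Words

**Theorem 2.**

*(a) In the occurrence model, $\sqrt n(\tilde\alpha-\alpha)$ converges in law to $N(0,\sigma_1^2(\alpha))$ for every $\alpha\in(0,1)$.*

*(b) For any sequence of corpora and any $\alpha\in[0,1]$, if $\bar x_t\to(1-\alpha)p_t+\alpha q_t$ in probability for every $t$, then $\tilde\alpha\to\alpha$ in probability.*

*(c) A score that has mean zero under every distribution with token probabilities $(p_t)$ has degree at most one.*

Part (b) allows any dependence between the words of a sentence. It also allows partial editing: if a sentence edited to extent $\theta$ has token probabilities $(1-\theta)p_t+\theta q_t$, then $\tilde\alpha$ estimates the mean of $\theta$. By (c), an unbiased score can be this robust only if it has degree one, so Theorem 1 also gives the price of robustness.

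The MLE lacks property (b). Take $p_t=1/4$ and $q_t=1/2$, and let each human sentence be empty or drawn from $Q$ with equal probability. The token probabilities are exactly $p_t$, so $\tilde\alpha\to0$. As $|V|\to\infty$, the ratio $Q/P$ tends to zero on the empty sentence and to infinity in $Q$-probability. By bounded convergence, the expected derivative of the log-likelihood at $a\in(0,1)$ tends to $\frac1{2a}-\frac1{2(1-a)}$. The large-sample limit of the MLE therefore tends to $1/2$.

### 4.3 Separating Several Sources

In the next two theorems, $C$ depends only on $K$.

**Theorem 3.** *Fix $K\ge2$.*

*(a) If $r\ge3^{K-2}$, then every model satisfies $W_r\le C\,W_*^{\,C}$.*

*(b) If $r<3^{K-2}$, then for every $\varepsilon>0$ and $B<\infty$ there is a model with $W_*\le1+\varepsilon$ and $W_r>B$. In this model, a classifier identifies the source of one sentence with error at most $\varepsilon$ under every source.*

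By (1), the failure in (b) occurs at every fixed vector of positive weights.

Three sources illustrate the mechanism. Suppose that the number of vocabulary words in a sentence is approximately Poisson, with rates $1$, $2$ and a large $\Lambda$. The mean of a symmetric score of degree $r$ is a polynomial $\varphi$ of degree $r$ in the rate. For the first source we need $\varphi(1)=1$ and $\varphi(2)=\varphi(\Lambda)=0$. The only quadratic solution has slope close to 1 at $\Lambda$, so the third source contributes variance of order $\Lambda$. A cubic can have a double zero there, which keeps the variance bounded. Each further distant source triples the required degree.

This example needs long texts. The next theorem shows that this is unavoidable, and that the additive bound of Theorem 1 is special to two sources.

**Theorem 4.** *Let $\Lambda=\max_j\sum_tp_{jt}$ be the largest expected sentence length.*

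*(a) Every model satisfies $W_{K-1}\le C\,W_*^4(1+\Lambda)^{6K}$. Some model with $\Lambda\le1$ has $W_*<\infty$ and $W_{K-2}=\infty$.*

*(b) For $K=3$, every fixed $r$ and every $c<2$, the ratio $W_r/W_*^{\,c}$ is unbounded over models.*

## 5 Discussion

For the two-source question that motivated the framework, a venue can release one frequency per word at a cost of at most $1/(2n)$ in variance. Outside analysts can then apply their own reference distributions to the same table. Attributing text to several models is different. Single-word frequencies may work in a particular application, but the fact that they identify the proportions does not make them accurate. Their variance should be computed and compared with the sentence-level bound.

**Limitations.** Our results are theoretical, and we have not reanalyzed any review corpus. We treat the token probabilities as known, so the table estimator has no protection against drift in human vocabulary or a mismatched AI reference. The variance comparisons assume the occurrence model. They are exact at every $n$ for unbiased scores, and asymptotic for $\tilde\alpha$ and the MLE. The order $3^{K-2}$ is exact, but the constants and exponents in Theorems 3(a) and 4(a) are large and not optimized.

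## Impact Statement

These results may allow venues with confidential reviews to take part in studies of LLM use. Aggregation is not a formal privacy guarantee, and counts of rare words or large word sets can still reveal individual texts.

## References

Blischke, W. R. Estimating the parameters of mixtures of binomial distributions. *JASA*, 1964.

Boes, D. C. On the estimation of mixing distributions. *Ann. Math. Statist.*, 1966.

Chen, S. and Moitra, A. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.

Forman, G. Quantifying counts and costs via classification. *Data Min. Knowl. Discov.*, 2008.

Garg, S., Wu, Y., Balakrishnan, S., and Lipton, Z. C. A unified view of label shift estimation. *NeurIPS*, 2020.

Geng, M. and Trotta, R. Is ChatGPT transforming academics' writing style? arXiv:2404.08627, 2024.

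Geng, M., Dong, Y., and Poibeau, T. Beyond via: Analysis and estimation of the impact of large language models in academic papers. arXiv:2603.25638, 2026.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.

Hájek, J. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 1970.

Hill, B. M. Information for estimating the proportions in mixtures of exponential and normal distributions. *JASA*, 1963.

Hirche, C. and Shaya, O. Partial orders and contraction for BISO channels. arXiv:2504.16726, 2025.

Holzwarth, L., González-Márquez, R., and Kobak, D. Most biomedical publications show signs of LLM-assisted writing. arXiv:2608.10715, 2026.

Hopkins, D. J. and King, G. A method of automated nonparametric content analysis for social science. *Am. J. Polit. Sci.*, 2010.

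Kobak, D., González-Márquez, R., Horvát, E.-Á., and Lause, J. Delving into LLM-assisted writing in biomedical publications through excess vocabulary. *Science Advances*, 2025.

Liang, W., Izzo, Z., Zhang, Y., et al. Monitoring AI-modified content at scale: A case study on the impact of ChatGPT on AI conference peer reviews. *ICML*, 2024. arXiv:2403.07183.

Liang, W., Zhang, Y., Wu, Z., et al. Quantifying large language model usage in scientific papers. *Nature Human Behaviour*, 2025.

Moitra, A. and Valiant, G. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

Roozbehani, H. and Polyanskiy, Y. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263, 2019.

Tasche, D. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.

Vaz, A. F., Izbicki, R., and Stern, R. B. Quantification under prior probability shift: The ratio estimator and its extensions. *JMLR*, 2019.

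Wedderburn, R. W. M. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 1974.

Wu, S. and Yao, R. AI evaluation may bias perceptions: The importance of context in interpreting academic writing. arXiv:2605.26662, 2026.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Theoretical Analysis of Table-Based Estimators

*Proof of Proposition 1.* Let $T(x)$ be the vector of multilinear monomials of degrees $1,\dots,r$, so that the table is its corpus average $\bar T$. Let $\Sigma=\operatorname{Cov}_\alpha T$, and let $J$ be the Jacobian of $E_\alpha T$ in $(\alpha_2,\dots,\alpha_K)$. Full support makes $\Sigma$ positive definite, and $W_r<\infty$ gives $J$ full column rank.

We have $T(0)=0$, and the values of $T$ on sentences with $1,\dots,r$ tokens form a unitriangular basis of the integer lattice. The lattice local limit theorem therefore applies. It holds uniformly in $\alpha$, because the support is fixed and finite and its probabilities are bounded below. With $z=\sqrt n(\bar T-E_\alpha T)$, the table's log-likelihood ratio for $\alpha+h/\sqrt n$ against $\alpha$ is thus
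$$h^\top J^\top\Sigma^{-1}z-\tfrac12h^\top J^\top\Sigma^{-1}Jh+o_P(1).$$

By the convolution theorem (Hájek, 1970), the limit law of a regular estimator of $\alpha_i$ is a normal law of variance $\nabla\alpha_i^\top(J^\top\Sigma^{-1}J)^{-1}\nabla\alpha_i$ convolved with another law. By Gauss–Markov, this variance equals
$$\min\{w^\top\Sigma w:J^\top w=\nabla\alpha_i\}=\sigma^2_{r,i}(\alpha).$$
The average of the minimizing score is regular and attains it. ∎

## B Theoretical Analysis for Two Sources

### B.1 A Product Inequality

Write $\bar\alpha=1-\alpha$. For positive distributions $P,Q$ on a finite set, define
$$M=\bar\alpha P+\alpha Q,\quad u=\frac{Q-P}{M},\quad I=E_Mu^2,\quad m=\sum_x\frac{PQ}{M},\quad D=\frac Im.$$
Then $P/M=1-\alpha u$, $Q/M=1+\bar\alpha u$ and $E_Mu=0$. Consequently
$$m=1-\alpha\bar\alpha I,\qquad \frac1m=1+\alpha\bar\alpha D,\qquad \frac1I=\alpha\bar\alpha+\frac1D, \tag{4}$$
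where the last identity requires $P\neq Q$.

**Lemma B.1.** *Let $D_1$, $D_2$ and $D_{12}$ belong to the pairs $(P_1,Q_1)$, $(P_2,Q_2)$ and $(P_1\otimes P_2,\,Q_1\otimes Q_2)$. Then*
$$1+bD_{12}\le(1+bD_1)(1+bD_2).$$

*Proof.* For one pair, let $\nu=PQ/(mM)$, a probability distribution, and let $\bar u=E_\nu u$. By Cauchy–Schwarz,
$$1-\alpha\bar u=\frac{E_Q[(P/M)^2]}m\ge m,\qquad 1+\bar\alpha\bar u=\frac{E_P[(Q/M)^2]}m\ge m.$$
By (4), these say that $-\alpha I\le\bar u\le\bar\alpha I$. Hence $|\bar u|\le bDm$.

For two pairs, expanding gives
$$\bar\alpha P_1P_2+\alpha Q_1Q_2=M_1M_2\,(1+\alpha\bar\alpha u_1u_2).$$
The last factor is therefore positive, and Jensen's inequality yields
$$m_{12}=m_1m_2\,E_{\nu_1\otimes\nu_2}\frac1{1+\alpha\bar\alpha u_1u_2}\ge\frac{m_1m_2}{1+\alpha\bar\alpha\bar u_1\bar u_2}.$$
Taking reciprocals and using (4),
$$1+\alpha\bar\alpha D_{12}\le(1+\alpha\bar\alpha D_1)(1+\alpha\bar\alpha D_2)+\alpha\bar\alpha b^2D_1D_2.$$
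Since $\alpha\bar\alpha+b^2=b$, this is $D_{12}\le D_1+D_2+bD_1D_2$. ∎

### B.2 Proof of Theorem 1

An unbiased score for $Q$ has $\operatorname{Cov}_M(f,u)=E_Qf-E_Pf=1$, so its variance is at least $1/I$. The score $\alpha+u/I$ attains this. Thus
$$\sigma_*^2=\alpha\bar\alpha+1/D.$$

The unbiased scores of degree one are $\sum_tw_t(x_t-p_t)$ with $\sum_tw_t\delta_t=1$. Conditioning on the source shows that their variance is $\alpha\bar\alpha+\sum_tw_t^2v_t(\alpha)$. This is minimized by $w_t\propto\delta_t/v_t(\alpha)$, so
$$\sigma_1^2=\alpha\bar\alpha+\frac1{\sum_tD_t},\qquad D_t=\frac{\delta_t^2}{v_t(\alpha)}.$$

A single token has $I=\delta_t^2/(v_t(\alpha)+\alpha\bar\alpha\delta_t^2)$, so $D_t$ is its value of $D$. Iterating Lemma B.1 gives
$$\log(1+bD)\le\sum_t\log(1+bD_t)\le b\sum_tD_t.$$
This is the middle inequality of (3). The first holds by definition. The last follows from $\log(1+z)\ge2z/(2+z)$ for $z\ge0$.

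For sharpness, assume by symmetry that $\alpha\le1/2$. Take $N$ tokens with $p_t=\lambda/N$ and let $q_t\downarrow0$. In this limit $m=\pi/(b\pi+\alpha)$, where $\pi=(1-\lambda/N)^N$. Hence
$$bD=\frac1\pi-1,\qquad b\sum_tD_t=\frac{\lambda}{1-\lambda/N}.$$
As $N\to\infty$,
$$\sigma_*^2\to\alpha\bar\alpha+\frac b{e^\lambda-1},\qquad\sigma_1^2\to\alpha\bar\alpha+\frac b\lambda.$$
These limits give equality in the middle of (3), and the first takes every value above $\alpha\bar\alpha$ as $\lambda$ varies. Their difference tends to $b/2$ as $\lambda\downarrow0$. ∎

### B.3 Proof of Theorem 2

Differentiating (2) gives
$$U'(a)=-\sum_t\frac{\delta_t^2\,[\bar x_t(1-p_t)(1-q_t)+(1-\bar x_t)p_tq_t]}{v_t(a)^2}<0.$$
Put $S(a)=\sum_t\delta_t^2/v_t(a)$ and $w_t(a)=\delta_t/(v_t(a)S(a))$. Then
$$\frac{U(a)}{S(a)}=\alpha-a+\sum_tw_t(a)(\bar x_t-p_t-\alpha\delta_t). \tag{5}$$

(a) Let $a_n=\alpha+z/\sqrt n$. For large $n$, the event $\tilde\alpha\le a_n$ is the event $U(a_n)\le0$. By (5), this is
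$$\sum_tw_t(a_n)\sqrt n(\bar x_t-p_t-\alpha\delta_t)\le z.$$
The weights converge to the optimal weights of Appendix B.2, so the left side converges in law to $N(0,\sigma_1^2)$.

(b) For each fixed $a$, (5) tends to $\alpha-a$ in probability. Monotonicity of $U$ gives the claim.

(c) Let $f^\perp$ be the residual of the score after projection onto affine functions in $L^2(P)$. For small $\varepsilon>0$, $(1+\varepsilon f^\perp)P$ is a distribution with token probabilities $p_t$. The score has mean $\varepsilon E_P(f^\perp)^2$ under it, so $f^\perp=0$. ∎

## C Upper Bounds for Several Sources

We first build scores for a group of nearby sources. We then multiply them by factors that suppress the distant sources.

Assume $W:=W_*<\infty$. Let $P_{jt}$ be the law of $x_t$ under source $j$, and define the Euclidean distance
$$d(i,j)^2=\sum_{t\in V}\sum_{z\in\{0,1\}}\Big(\sqrt{P_{it}(z)}-\sqrt{P_{jt}(z)}\Big)^2.$$
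For a source $m$, write $\|f\|_m$ for the $L^k(P_m)$ norm and $[f]_m=\|f-E_mf\|_m$. Every estimate of these norms is asserted for every fixed $k\ge2$, with a constant $C$ depending only on $K$ and $k$. By Hölder's inequality, a bounded number of such estimates can be multiplied.

### C.1 Additive Statistics

**Lemma C.1.** *Let $Z=\sum_th_t(x_t)$, where $|h_t|\le1$ and $\sum_tE_ih_t^2\le s^2$. For any source $m$, with $d=d(i,m)$,*
$$|E_mZ-E_iZ|\le d(2s+d),\qquad[Z]_m\le C(1+s+d).$$

*Proof.* The triangle inequality in $\ell^2$ gives $(\sum_tE_mh_t^2)^{1/2}\le s+d$. For the first bound, write
$$P_{mt}-P_{it}=(\sqrt{P_{mt}}-\sqrt{P_{it}})(\sqrt{P_{mt}}+\sqrt{P_{it}})$$
and apply Cauchy–Schwarz. The second follows from Bernstein's inequality: a sum of independent centered variables bounded by 2, with total variance $v$, has $L^k$ norm at most $C(1+\sqrt v)$. ∎

**Lemma C.2.** *If $\Delta=d(i,j)\ge1$, there is a polynomial $\ell$ of degree one such that, for every source $m$ and $d=d(i,m)$,*
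$$\|\ell\|_j\le C/\Delta,\qquad\|\ell\|_m\le C\max(1,d/\Delta)^2.$$
*If $d\le\Delta$, then also $[\ell]_m\le C/\Delta$ and $\|\ell-1\|_m\le C(1+d)/\Delta$.*

*Proof.* Take $h_t=(P_{it}-P_{jt})/(P_{it}+P_{jt})$ and $Z=\sum_th_t(x_t)$. Then
$$E_iZ-E_jZ=\sum_t(E_ih_t^2+E_jh_t^2)=\sum_{t,z}\frac{(P_{it}-P_{jt})^2}{P_{it}+P_{jt}}\in[\Delta^2,2\Delta^2].$$
Set $\ell=(Z-E_jZ)/(E_iZ-E_jZ)$, so that $E_i\ell=1$ and $E_j\ell=0$. Lemma C.1 with $s=\sqrt2\Delta$ gives
$$[\ell]_m\le C\frac{\Delta+d}{\Delta^2},\qquad|E_m\ell-1|\le C\frac{d(\Delta+d)}{\Delta^2}.$$
All four claims follow. ∎

### C.2 A Group of Nearby Sources

**Lemma C.3.** *Let $A$ be a set of $a$ sources with pairwise distances at most $\rho$, where $\rho\ge1$. Put $H=W^2\rho^{4K}$. For each $i\in A$ there is a polynomial $g_i$ of degree at most $a-1$ with $E_jg_i=\mathbf 1\{i=j\}$ for $j\in A$. For every source $m$, in $A$ or not,*
$$\|g_i\|_m\le CH\,(\rho+d(i,m))^{2(a-1)}.$$
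*If $a=2$, then also $[g_i]_m\le CH(\rho+d(i,m))$.*

*Proof.* For $a=1$ take $g_i=1$. Otherwise label $A=\{1,\dots,a\}$. Let $\bar P_t=\frac1a\sum_{j\in A}P_{jt}$, and let $e_t$ be $x_t$ standardized under $\bar P_t$. For $j\in A$ write
$$u_{jt}:=P_{jt}/\bar P_t-1=\theta_{jt}e_t .$$
Then $|u_{jt}|\le a$, $E_je_t=\theta_{jt}$ and $\theta_{jt}^2=E_ju_{jt}\le a$. For $l\ne j$ in $A$ we have $(\sqrt{P_{jt}}+\sqrt{P_{lt}})^2\le2a\bar P_t$. By convexity,
$$\sum_t\theta_{jt}^2\le\frac1a\sum_{l\in A}\sum_{t,z}\frac{(P_{jt}-P_{lt})^2}{\bar P_t}\le2a\rho^2. \tag{6}$$

Fix $c\in\mathbb R^a$, and define
$$\mu=\sum_{j\in A}c_jP_j,\qquad\hat\mu(S)=\sum_{j\in A}c_j\prod_{t\in S}\theta_{jt},\qquad\tau^2=\sum_{|S|<a}\hat\mu(S)^2.$$
Write $|\mu|_1=\sum_x|\mu(x)|$. Steps 1–3 bound $c$ in terms of $\tau$.

*Step 1: $\max_i|c_i|\le KW|\mu|_1$.* Choose $i$ with $|c_i|$ largest. Let $f$ be an unbiased score for $i$ with all $E_jf^2\le W$. Then
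$$c_i^2=\Big(\sum_xf\mu\Big)^2\le|\mu|_1\sum_xf^2|\mu|\le|\mu|_1\,KW|c_i|.$$

*Step 2: small sets of tokens.* Let $U\subseteq V$ satisfy $\sum_{t\in U}\theta_{jt}^2\le B^2:=2a^3$ for all $j\in A$. We show that the marginal $\mu_U$ satisfies $|\mu_U|_1\le C\tau$.

Let $\tau_s^2$ be the sum of $\hat\mu(\{t_1,\dots,t_s\})^2$ over ordered $s$-tuples of distinct tokens in $U$. For $s<a$ we have $\tau_s\le\sqrt{a!}\,\tau$. For $s\ge a$,
$$\sum_{j\in A}c_j\prod_{l=1}^a(\theta_{jt_l}-\theta_{lt_l})\prod_{l=a+1}^s\theta_{jt_l}=0,$$
because the factor $l=j$ vanishes. Expanding the first product gives
$$\hat\mu(\{t_1,\dots,t_s\})=-\sum_{\emptyset\ne J\subseteq A}(-1)^{|J|}\Big(\prod_{l\in J}\theta_{lt_l}\Big)\hat\mu(\{t_l:l\notin J\}).$$
Take $\ell^2$ norms over tuples, dropping on the right the distinctness constraints that involve $J$. This yields
$$\tau_s\le\sum_{h=1}^a\binom ahB^h\tau_{s-h}.$$
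By induction, $\tau_s\le\sqrt{a!}\,(1+B)^{as}\tau$. Let $\bar P_U=\bigotimes_{t\in U}\bar P_t$. Cauchy–Schwarz and Parseval's identity give
$$|\mu_U|_1^2\le\sum\frac{\mu_U^2}{\bar P_U}=\sum_s\frac{\tau_s^2}{s!}\le C\tau^2.$$

*Step 3: $|\mu|_1\le C\rho^{2K}\tau$.* Give token $t$ the weight $\sum_{j\in A}\theta_{jt}^2\le a^2$. By (6), the total weight is at most $2a^2\rho^2$. Partition $V$ greedily into $N\le3\rho^2$ blocks of weight at most $2a^2$. Step 2 applies to any union of at most $a$ blocks.

Use superscripts for marginals on blocks and on ranges of blocks. Telescoping gives
$$P_j^{>\beta}=P_l^{>\beta}+\sum_{\beta'>\beta}P_l^{(\beta,\beta')}\otimes(P_j^{\beta'}-P_l^{\beta'})\otimes P_j^{>\beta'}.$$
Apply this to $P_j$ with $\beta=0$ and $l=1$. Apply it again to each resulting tail of $P_j$ with $l=2$, and continue through $l=a$. For $j\in A$ the final remainder vanishes, since its $j$-th difference factor is zero. We obtain
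$$P_j=\sum_{s=0}^{a-1}\ \sum_{\beta_1<\dots<\beta_s}\Big[\bigotimes_{l=1}^s(P_j^{\beta_l}-P_l^{\beta_l})\Big]\otimes\pi_{\beta_1,\dots,\beta_s},$$
where each $\pi_{\beta_1,\dots,\beta_s}$ is a probability distribution on the other blocks that does not depend on $j$.

Multiply by $c_j$, sum over $j$, and expand the differences. This writes $\mu$ as a signed sum of at most $\sum_{s<a}(2N)^s$ terms. Each is a marginal of $\mu$ on fewer than $a$ blocks, tensored with a probability distribution. Step 2 now proves the claim.

*Step 4: the polynomials.* For $j,l\in A$, let
$$L_j=\sum_{|S|<a}\prod_{t\in S}u_{jt},\qquad\Gamma_{jl}=E_lL_j=\sum_{|S|<a}\prod_{t\in S}\theta_{jt}\theta_{lt}.$$
Then $c^\top\Gamma c=\tau^2$. By Steps 1 and 3, $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le CH$. The polynomials $g_i=\sum_j(\Gamma^{-1})_{ij}L_j$ have the required degree and means.

By Newton's identities, $L_j$ is a polynomial of degree at most $a-1$ in the power sums $Z_h=\sum_t(u_{jt}/a)^h$, $1\le h<a$, with coefficients depending only on $a$. The summands of $Z_h$ are bounded by 1. From $P_{it}\le a\bar P_t$ and (6),
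$$\sum_tE_i(u_{jt}/a)^2\le2\rho^2 .$$
This gives $|E_iZ_h|\le2\rho^2$ for $h\ge2$. The same bound holds for $E_iZ_1=\frac1a\sum_t\theta_{it}\theta_{jt}$, by (6) and Cauchy–Schwarz.

Lemma C.1 now gives $[Z_h]_m\le C(\rho+d(i,m))$ and $\|Z_h\|_m\le C(\rho+d(i,m))^2$. This proves the norm bound. When $a=2$ we have $L_j=1+2Z_1$, which proves the last claim. ∎

*Proof of the bound in Theorem 4(a).* We have $d(i,j)^2\le2\sum_t|p_{it}-p_{jt}|\le4\Lambda$. Apply Lemma C.3 to all $K$ sources with $\rho=2\sqrt{1+\Lambda}$. It gives $E_mg_i^2\le CW^4\rho^{12K}$. ∎

### C.3 Proof of Theorem 3(a)

**Choosing a scale.** Let $C_0\ge3$ be a constant to be fixed later. Put $\rho_0=1$ and $\rho_{s+1}=C_0W^2\rho_s^{7K}$. One of the first $K^2$ intervals $(\rho_s,\rho_{s+1}]$ contains none of the pairwise distances. Call it $(\rho,R]$. Since $R\ge3\rho$, the relation $d(i,j)\le\rho$ is an equivalence relation. Put $H=W^2\rho^{4K}$.

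Fix a source $i$. Let $A$ be its class, let $a=|A|$, and take $g_i$ from Lemma C.3. List the sources outside $A$ as $j_1,\dots,j_{K-a}$, with distances $R<R_1\le R_2\le\cdots$ from $i$. Let $\ell_s$ be the polynomial of Lemma C.2 for the pair $(i,j_s)$.

**The construction.** Set $G_i=g_iF_1\cdots F_{K-a}$, where
$$F_1=\begin{cases}\ell_1^{\,2a-1},&a\ne2,\\ \ell_1^2-E_{j_1}\ell_1^2,&a=2,\end{cases}\qquad F_s=\ell_s^{\,2\cdot3^{a+s-3}}\quad(s\ge2).$$
The degree bounds of $g_i$ and $F_1$ sum to $3a-2\le3^{a-1}$ when $a\ne2$, and to 3 when $a=2$. By induction, those of $g_i,F_1,\dots,F_s$ sum to at most $3^{a+s-2}$. Hence $\deg G_i\le3^{K-2}$. If $a=K$, the same holds because $K-1\le3^{K-2}$.

We claim that for every source $m$,
$$\|G_i\|_m\le CH\rho^{2K},\qquad|E_mG_i-\mathbf 1\{i=m\}|\le CH\rho^{2K+1}/R, \tag{7}$$
with $C$ independent of $C_0$.

*Case 1: $m\in A$.* Lemma C.2 gives $\|\ell_s-1\|_m\le C\rho/R$ and $E_{j_1}\ell_1^2\le C/R^2$. Therefore $\|F_1\cdots F_{K-a}-1\|_m\le C\rho/R$. Also $\|g_i\|_m\le CH\rho^{2K}$ and $E_mg_i=\mathbf 1\{i=m\}$. This proves (7).

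*Case 2: $m=j_s$ with $s\ge2$.* Here $\|g_i\|_m\le CHR_s^{2(a-1)}$, and $\|\ell_h\|_m\le C(R_s/R)^2$ for $h<s$. Since $R_s/R\ge1$, the constant in $F_1$ does not affect the resulting product bound. At least one factor $\ell_h$ is present, so the degree count gives
$$\|g_iF_1\cdots F_{s-1}\|_m\le CH\,R_s^{\,2\cdot3^{a+s-3}}/R.$$
Next, $\|F_s\|_m\le CR_s^{-2\cdot3^{a+s-3}}$, and the later factors have norm at most $C$. Thus $\|G_i\|_m\le CH/R$, which proves (7).

*Case 3: $m=j_1$.* Here $\|g_i\|_m\le CHR_1^{2a-2}$, and $\|F_s\|_m\le C$ for $s\ge2$. If $a\ne2$, then $\|F_1\|_m\le CR_1^{1-2a}$, and again $\|G_i\|_m\le CH/R$.

If $a=2$, then $\|F_1\|_m\le CR_1^{-2}$, so $\|G_i\|_m\le CH$. To bound the mean, consider
$$Y=\frac{g_i}{HR_1^2}\,F_2\cdots F_{K-a}.$$
This is a product of $g_i/(HR_1^2)$ and boundedly many factors $\ell_s$ with $s\ge2$. By Lemmas C.2 and C.3, each factor has $\|\cdot\|_m\le C$ and $[\,\cdot\,]_m\le C/R_1$. Replacing the factors by their means one at a time gives a constant $y$ with $\|Y-y\|_m\le C/R_1$. Since $E_mF_1=0$,
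$$|E_mG_i|=HR_1^2\,\big|E_m[F_1(Y-y)]\big|\le CH/R.$$
This completes the proof of (7).

**Removing the bias.** Since $R=C_0W^2\rho^{7K}$, the second bound in (7) is at most $C/C_0$. Fix $C_0$ so that this is at most $1/(2K)$. The matrix $\Pi=(E_mG_i)_{i,m}$ is then invertible, and the absolute row sums of $\Pi^{-1}$ are at most 2.

The polynomials $f_i=\sum_l(\Pi^{-1})_{il}G_l$ are unbiased scores of degree at most $3^{K-2}$, and $E_mf_i^2\le CW^4\rho^{12K}$. Finally, $\rho\le\rho_{K^2}\le CW^C$. ∎

## D Lower Bounds for Several Sources

### D.1 Reduction to Poisson Counts

Let $X$ be Poisson with rate $\lambda>0$. For a polynomial $F$, put $\varphi(\lambda)=EF(X)$. The map $F\mapsto\varphi$ is a degree-preserving bijection on polynomials. Parseval's identity for the Charlier polynomials states that
$$EF(X)^2=\|\varphi\|_\lambda^2:=\sum_{s\ge0}\frac{\lambda^s\,\varphi^{(s)}(\lambda)^2}{s!}. \tag{8}$$
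For distinct positive rates, define
$$w_r(\lambda_1,\dots,\lambda_K)=\inf\Big\{\max_j\|\varphi\|^2_{\lambda_j}:\ \deg\varphi\le r,\ \varphi(\lambda_j)=\mathbf 1\{j=1\}\text{ for all }j\Big\}.$$

**Lemma D.1.** *In the model with $N$ tokens and $p_{jt}=\lambda_j/N$, we have $\liminf_{N\to\infty}W_r\ge w_r(\lambda_1,\dots,\lambda_K)$.*

*Proof.* Pass to a subsequence on which $W_r$ tends to its lower limit, which we may assume finite. Average an optimal score for source 1 over permutations of the tokens. This preserves its means and does not increase its second moments. The result is a polynomial $F_N$ of degree at most $r$ in $|x|=\sum_tx_t$.

The moments of $|x|$ converge to Poisson moments, whose moment matrix is positive definite. Hence the coefficients of $F_N$ are bounded. Any limit point gives a feasible $\varphi$ for $w_r$, and the second moments pass to the limit. ∎

### D.2 A Distant Source Triples the Degree

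**Lemma D.2.** *For fixed distinct positive rates,*
$$\liminf_{\Lambda\to\infty}w_r(\lambda_1,\dots,\lambda_k,\Lambda)\ge w_{\lfloor r/3\rfloor}(\lambda_1,\dots,\lambda_k).$$

*Proof.* Assume that the left side is finite. Choose feasible polynomials $\varphi_\Lambda$ whose values approach it along a sequence $\Lambda\to\infty$. They are bounded in the norm $\|\cdot\|_{\lambda_1}$, so a subsequence converges to a polynomial $\varphi$. This limit satisfies the constraints at $\lambda_1,\dots,\lambda_k$, and its squared norms there are at most the left side. It remains to show that its degree $e$ satisfies $3e\le r$.

Let $A_\Lambda$ be the largest absolute coefficient of $y\mapsto\varphi_\Lambda(\Lambda y)$. Then $A_\Lambda\ge c\Lambda^e$ for some $c>0$ and all large $\Lambda$. Along a further subsequence, $\psi_\Lambda(y)=\varphi_\Lambda(\Lambda y)/A_\Lambda$ converges to a nonzero polynomial $\psi$ of degree at most $r$.

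The coefficients of $\varphi_\Lambda$ are bounded, and (8) gives $\varphi_\Lambda^{(s)}(\Lambda)=O(\Lambda^{-s/2})$. Hence
$$\psi_\Lambda^{(s)}(0)=O(\Lambda^{s-e}),\qquad\psi_\Lambda^{(s)}(1)=O(\Lambda^{s/2-e}).$$
Thus $\psi$ vanishes to order at least $e$ at 0 and to order at least $2e$ at 1. Therefore $3e\le r$. ∎

### D.3 Proof of Theorem 3(b)

Put $r_k=\lfloor r/3^{K-k}\rfloor$. Then $r_K=r$, $\lfloor r_k/3\rfloor=r_{k-1}$ and $r_2=0$. No constant takes both values 1 and 0, so $w_{r_2}(\lambda_1,\lambda_2)=\infty$ for any two distinct rates. By Lemma D.2, we can choose $\lambda_3,\dots,\lambda_K$ successively so that
$$w_{r_k}(\lambda_1,\dots,\lambda_k)>B\qquad\text{for every }k\ge2.$$

Each rate after the first can be taken arbitrarily large. Given $0<\eta<1/2$, we can therefore also arrange that the $K$ Poisson laws put mass greater than $1-\eta$ on $K$ disjoint finite intervals. For large $N$, the count $|x|$ in the model of Lemma D.1 has the same property, and $W_r>B$.

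Classify a sentence by the interval containing $|x|$, and assign it to source 1 if there is none. This rule $\hat\jmath$ has error at most $\eta$ under each source. Its confusion matrix $\Pi_{jl}=P_j(\hat\jmath=l)$ is within $2\eta$ of the identity in the maximum row-sum norm. The scores $f_i(x)=(\Pi^{-1})_{\hat\jmath(x),i}$ are thus unbiased and bounded by $(1-2\eta)^{-1}$. Hence $W_*\le(1-2\eta)^{-2}$, and taking $\eta$ small finishes the proof. ∎

### D.4 The Remaining Claims of Theorem 4

(a) Take $K-1$ tokens with $p_{jt}=j/K^2$, so that $\Lambda\le1$. The means of scores of degree at most $r\le K-1$ are exactly the polynomials of degree at most $r$ in $j/K^2$. Lagrange interpolation gives $W_*<\infty$. A nonzero polynomial of degree at most $K-2$ cannot have $K-1$ zeros, so $W_{K-2}=\infty$.

(b) Take the rates $\varepsilon$, $2\varepsilon$ and $\Lambda=3\log(1/\varepsilon)$. Consider the functions $1$, $\varepsilon^{-1}\mathbf 1\{X=1\}$ and $\mathbf 1\{X\ge2\}$. As $\varepsilon\to0$, their mean vectors under the three sources tend to
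$$(1,1,0),\qquad(1,2,0),\qquad(1,0,1).$$
These vectors are linearly independent, and all second moments are $O(1/\varepsilon)$. Linear combinations with bounded coefficients, applied to $|x|$, therefore give $W_*=O(1/\varepsilon)$ in the model of Lemma D.1 once $N$ is large enough.

A feasible $\varphi$ for $w_r$ has $|\varphi'(\xi)|=1/\varepsilon$ at some $\xi\in(\varepsilon,2\varepsilon)$. Taylor expansion at $\Lambda$ and (8) give, for small $\varepsilon$,
$$\frac1\varepsilon\le\sum_{s=1}^r\frac{|\varphi^{(s)}(\Lambda)|\,\Lambda^{s-1}}{(s-1)!}\le C_r\Lambda^{r/2}\|\varphi\|_\Lambda.$$
By Lemma D.1, $W_r\ge c_r\,\varepsilon^{-2}\log^{-r}(1/\varepsilon)$ for large $N$, with $c_r>0$. Letting $\varepsilon\to0$ shows that $W_r/W_*^{\,c}$ is unbounded for every $c<2$. ∎
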